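\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\HH}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\clip}{clip}

\title{Realizable Bayes-Consistency for Metric Losses\\ Without Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
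\maketitle

\begin{abstract}
We determine which hypothesis classes admit strong universal Bayes-consistency in the realizable setting when the loss is a possibly unbounded metric. \citet{THK} answered this question for classes with a compact, continuous parameterization, and left the removal of compactness open. We resolve their problem for every measurable class on Polish spaces. The obstruction is a \emph{shadowed tree}: a binary tree with diverging label gaps, each of whose branches is a pointwise limit of hypotheses whose errors are uniformly negligible relative to the gaps. If there is no such tree, one learning rule has risk tending to zero almost surely under every realizable distribution. If there is one, every rule has infinite risk at all sample sizes under some realizable distribution. The same criterion governs all powers $p\ge1$ of the metric. Approximation is essential: without compactness, the earlier criterion is neither necessary nor sufficient, and the coin-realizable variant suggested as a replacement fails for polynomials in two variables. We prove that this variant is correct when zero risk is required to be attained.
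\end{abstract}

\section{Introduction}

When the loss is an unbounded metric, a predictor can be accurate on nearly all instances and still have infinite risk. Consistency can therefore fail even for noiseless data, and whether it does depends on the hypothesis class. \citet{THK} characterized the learnable classes among those that depend continuously on a parameter in a compact space. Their assumption forces the labels available at each instance to form a compact set, so it excludes linear functions, polynomials and networks with unrestricted weights. This paper gives a characterization that needs neither compactness nor continuity.

\paragraph{Realizable strong universal Bayes-consistency.}
Let the instance space $\X$ and the label space $(\Y,\ell)$ be nonempty Polish metric spaces. Following \citet[Definition~3.3]{BHMvY}, call a class $\HH\subseteq\Y^\X$ \emph{measurable} if $\HH=\{h_\theta:\theta\in\Theta\}$, where $\Theta$ is a nonempty Polish space and $(\theta,x)\mapsto h_\theta(x)$ is Borel. Fix $p\in[1,\infty)$. The risk of a predictor $f$ under a distribution $\mu$ on $\X\times\Y$ is
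\[
R_\mu(f):=\E_{(X,Y)\sim\mu}\,\ell(f(X),Y)^p .
\]
The case $p=1$ is the setting of \citet{THK}, and $p=2$ includes least squares. As in their paper, $\mu$ is \emph{realizable} if $\inf_{h\in\HH}R_\mu(h)=0$, and \emph{strictly realizable} if $R_\mu(h)=0$ for some $h\in\HH$.

A \emph{learning rule} $\A$ is a sequence of universally measurable maps $(\X\times\Y)^n\times\X\to\Y$. We write $\A(S_n)$ for its predictor on the sample $S_n=((X_t,Y_t))_{t\le n}$, which is i.i.d.\ from $\mu$ unless stated otherwise. We call $\HH$ \emph{learnable} if some rule satisfies $R_\mu(\A(S_n))\to0$ almost surely for every realizable $\mu$. We call it \emph{strictly learnable} if some rule does so for every strictly realizable $\mu$.

\paragraph{Why non-compact classes are harder.}
The obstruction of \citet{THK} is an infinite binary tree of instances. The two edges below a node carry labels whose distance, the \emph{gap}, diverges with the depth, and each finite path must be matched exactly by a hypothesis. Two things go wrong without compactness. First, matching all finite paths says little about infinite branches, so a learnable class may have such a tree. They observed this themselves. Second, the labels of a realizable distribution may be only a limit of hypotheses. The exact value of a hypothesis at one instance can reveal its behavior on rare and costly instances, and passing to the limit can erase this information. A class may then be unlearnable although it has no such tree at all.

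\paragraph{Main result (informal; see Section~\ref{sec:main}).}
Consider a branch with instances $x_k$, labels $y_k$ and gaps $\Delta_k$. Call it \emph{shadowed} if there are $h_1,h_2,\ldots\in\HH$ with
\[
\lim_{j\to\infty}h_j(x_k)=y_k\quad\text{for each }k,
\qquad\qquad
\sup_j\ell(h_j(x_k),y_k)=o(\Delta_k).
\]
No label has to be matched exactly.

\medskip
\noindent\emph{A measurable class is learnable if and only if there is no tree with diverging gaps all of whose branches are shadowed.}
\begin{itemize}
\item (\textbf{Lower bound.}) If a random branch of some tree is shadowed with positive probability, then every rule has infinite risk on every sample from some realizable distribution (Theorem~\ref{thm:lower}).
\item (\textbf{Upper bound.}) If every tree has at least one branch that is not shadowed, then a strongly consistent rule exists (Theorem~\ref{thm:upper}).
\end{itemize}

\paragraph{Proof architecture.}
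For the lower bound we place mass on sparse levels of a random branch. The levels are chosen so that errors of the order of the gap give a divergent risk, while the errors of the shadowing hypotheses have a summable envelope. For the upper bound we give each example an unobserved \emph{weight}, which controls the errors of a whole risk-minimizing sequence at that example. We then rank finite lists of weighted examples, each accompanied by finitely many digits of a code for the sequence. Absence of a shadowed tree makes the ranks countable. This yields countably many data-dependent predictors, one of which errs by at most a constant times the weight. The weights have a finite $p$th moment, so the law of large numbers lets us select a predictor of finite risk. Finally, we use this predictor to veto the extreme predictions of a bounded-loss learner.

\paragraph{Contributions.}
We prove:
\begin{itemize}
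\item a \textbf{characterization for all measurable classes}, all $p\ge1$, and both notions of realizability (Theorem~\ref{thm:main}). It contains the main theorem of \citet{THK} and answers the open question in their Appendix~A.4.6;
\item a \textbf{resolution of the coin-realizable proposal} made there: it characterizes strict learnability, but not learnability (Theorem~\ref{thm:main} and Section~\ref{sec:counter});
\item a \textbf{transfer from bounded losses}: for strictly learnable classes, almost-sure rates and online consistency under dependent data carry over from the truncated loss (Theorem~\ref{thm:transfer}).
\end{itemize}
The remaining assumption on $\HH$, measurability, cannot be dropped (Appendix~\ref{app:meas}).

\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:counter} gives the examples that call for a new kind of tree. Section~\ref{sec:main} states the characterization, and Sections~\ref{sec:lower} and~\ref{sec:upper} prove its two directions. The appendix proves the transfer theorem and collects examples and limitations.

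\section{Related work}\label{sec:related}

\paragraph{Metric losses and unbounded risk.}
\citet{HKSW} characterized the metric instance spaces that admit universally Bayes-consistent classification. \citet{TK} obtained consistency for metric-valued labels under a first-moment condition, and asked what the exact condition is. The closest work to ours, and the strongest earlier result on the realizable problem that we know of, is \citet{THK}. We take from it the trees with diverging gaps, the random-branch lower bound, and the plan of locating the label coarsely before applying a bounded-loss learner. For strict realizability, its two bounds concern different trees: the lower bound needs infinite branches to be realized, while the upper bound needs the absence of trees whose finite paths are realized. Compactness identifies these two kinds of tree, and also the two notions of realizability. In general both pairs differ.

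\paragraph{Universal learning and tree characterizations.}
\citet{BHMvY} related universal learning rates to infinite Littlestone trees. Their theory has been extended to multiclass learning \citep{HMZ}, regression \citep{AHKKV} and agnostic classification \citep{HM}. Our use of ordinal ranks, and of the boundedness theorem to keep them countable, follows Appendix~B of \citet{BHMvY}. The distinction between realizing every finite prefix and realizing a whole sequence also arises in finite-mistake binary prediction. There \citet{Lu24} considered trees with realized branches as an obstruction, and \citet{Lu26} gave an order-theoretic characterization. Those two papers assume exact labels from a single target.

\paragraph{Dependent data.}
In the framework of \citet{Han}, the target is unrestricted and the input process is constrained. \citet{Bla} identified the processes that allow online learning with bounded losses. For unbounded losses, only processes taking finitely many values qualify \citep{BCH}. Blanchard suggested restricting the targets in order to recover the larger family of processes, and \citet{BJ} study integrability conditions on the responses. Theorem~\ref{thm:transfer} identifies the measurable classes for which one rule recovers the whole family.

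\paragraph{Classical tools.}
Revealing a witness for an analytic condition one digit at a time is the \emph{unfolding} method of descriptive set theory \citep[Section~21.B]{Kec}. Following the first candidate that the data have not refuted is identification by enumeration \citep{Gold}. Our clipping step is a metric form of the truncation used in nonparametric regression \citep{GKKW}, centered at a learned function.

\section{Exactly realized trees are insufficient}\label{sec:counter}

\citet[Appendix~A.4.2]{THK} exhibit a learnable class that has a tree with all finite paths realized. As a possible repair they suggest \emph{coin-realizable} trees, in which a random infinite branch is realized by a single hypothesis with probability one. We now show that both kinds of tree can miss unlearnability. In this section $\Y=\R$ and $p=1$. Throughout the paper $\N=\{1,2,\dots\}$.

\paragraph{An unlearnable class with no coin-realizable tree.}
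Let $\HH$ consist of all polynomials on $\X=\R^2$. For $b\in\{0,1\}^\N$ and $k\in\N$ put
\[
v_k:=2^k4^{k^2},\qquad x_k:=(v_k,1/k),\qquad
y_k(b):=v_k\sum_{i\le k}b_i4^{-i^2},\qquad
\theta(b):=\sum_{i\ge1}b_i4^{-i^2}.
\]
Let $\mu_b$ give mass $2^{-k}$ to $(x_k,y_k(b))$. The residuals $e_k:=\theta(b)v_k-y_k(b)$ lie in $[0,8^{-k}]$, so some continuous function on $[0,1]$ takes the value $e_k$ at $1/k$ for every $k$. By the Weierstrass theorem, a polynomial $q_j$ approximates it uniformly to within $1/j$. The polynomial $(v,t)\mapsto\theta(b)v-q_j(t)$ then errs by at most $1/j$ at every $x_k$. Hence each $\mu_b$ is realizable.

The label $y_k(b)$ depends only on $b_1,\dots,b_k$. Thus only countably many samples can occur, even as $b$ varies, and a given rule outputs only countably many predictors on them. Fix one such predictor and draw $b$ by fair coin tosses. Flipping $b_k$ moves $y_k(b)$ by $2^k$. Given the earlier bits, the error at $x_k$ is therefore at least $2^{k-1}$ with probability at least $1/2$. Almost surely this happens for infinitely many $k$, and each occurrence adds at least $1/2$ to the risk. So, for almost every $b$, all these predictors have infinite risk under $\mu_b$.

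However, in any tree with diverging gaps, polynomials realize only countably many branches. To see this, let $V_d(u)$ be the affine space of polynomials of degree at most $d$ that match the path to the node $u$. Suppose a polynomial of degree at most $d$ realizes a branch. The spaces $V_d(u)$ along the branch are nonempty and decreasing, so they are constant from some node $u$ on. Choose $u$ so deep that all gaps from $u$ on are positive. Every member of $V_d(u)$ realizes the branch, and no function matches both labels at a node with positive gap. Hence the pair $(d,u)$ determines the branch.

\paragraph{An unlearnable class with no tree of realized finite paths.}
Let $\X=\N$, let $c(b):=\sum_kb_k3^{-k}\in[0,\frac12]$, and let $\HH$ consist of the functions
\begin{equation}\label{eq:tagged}
h_{b,j}(k):=2^kb_k+2^{-j}\bigl(1+c(b)\bigr),\qquad (b,j)\in\{0,1\}^\N\times\N .
\end{equation}
The fractional part of any one value determines $(b,j)$. Thus at most one hypothesis matches a given edge, and no positive gap below that edge can have both sides realized. Yet the distribution with mass $2^{-k}$ on $(k,2^kb_k)$ is realizable, since $h_{b,j}$ has risk at most $2^{1-j}$. The coin-tossing argument above shows that $\HH$ is not learnable. Here the parameter space is locally compact and the evaluation map is continuous.

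\section{Main result: characterization of measurable classes}\label{sec:main}

We first define trees without reference to $\HH$, and then specify how $\HH$ may follow a branch.

\begin{definition}[gap tree]\label{def:tree}
A \emph{gap tree} assigns to each finite binary string $u$ an instance $x_u\in\X$ and two labels $y_{u0},y_{u1}\in\Y$, in such a way that
\[
\gamma_k:=\min_{|u|=k-1}\ell(y_{u0},y_{u1})\longrightarrow\infty .
\]
For a \emph{branch} $b\in\{0,1\}^\N$ and $u=b_1\cdots b_{k-1}$, write
\[
x_k(b):=x_u,\qquad y_k(b):=y_{ub_k},\qquad \Delta_k(b):=\ell(y_{u0},y_{u1}).
\]
\end{definition}

\begin{definition}[realized and shadowed trees]\label{def:shadow}
A branch $b$ is \emph{realized} if some $h\in\HH$ has $h(x_k(b))=y_k(b)$ for all $k$. It is \emph{shadowed} if there are $h_1,h_2,\ldots\in\HH$ such that
\begin{enumerate}
\item[(a)] for each $k$, $\ell\bigl(h_j(x_k(b)),y_k(b)\bigr)\to0$ as $j\to\infty$;
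\item[(b)] $\sup_j\ell\bigl(h_j(x_k(b)),y_k(b)\bigr)=o(\Delta_k(b))$ as $k\to\infty$.
\end{enumerate}
A \emph{realized tree} is a gap tree all of whose branches are realized. A \emph{shadowed tree} is a gap tree all of whose branches are shadowed.
\end{definition}

Realized trees are those of \citet[Definition~4.2]{THK}. A realized branch is shadowed by a constant sequence. Appendix~\ref{app:examples} shows that neither (a) nor (b) can be omitted.

\paragraph{Measurability facts.}
We use the following standard results on Polish spaces \citep[Section~14 and Theorems~18.1, 21.10 and~31.1]{Kec}.
\begin{enumerate}
\item[(F1)] Borel sets are analytic. Analytic sets are universally measurable, and are closed under countable unions, countable intersections, and Borel images and preimages. Every nonempty analytic set is a continuous image of $\N^\N$.
\item[(F2)] (Jankov--von Neumann.) If $A\subseteq U\times V$ is analytic, there is a universally measurable map $\sigma$, defined on the projection of $A$ to $U$, with $(u,\sigma(u))\in A$ for every $u$ in that projection.
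\item[(F3)] (Boundedness.) If an analytic relation $\prec$ has no infinite descending chain, then the ordinal ranks $\rk(T):=\sup\{\rk(T')+1:T'\prec T\}$ are countable.
\end{enumerate}
Let $\lambda$ be the fair-coin measure on $\{0,1\}^\N$. For a fixed gap tree, conditions (a) and (b) define a Borel set of pairs $(b,(\theta_j)_j)\in\{0,1\}^\N\times\Theta^\N$. The set of shadowed branches is its projection, and so is $\lambda$-measurable. The set of realized branches is $\lambda$-measurable for the same reason.

\begin{theorem}[Main characterization]\label{thm:main}
Let $\X$ and $(\Y,\ell)$ be Polish, let $\HH$ be measurable, and let $p\in[1,\infty)$. The following are equivalent.
\begin{enumerate}
\item Some learning rule satisfies $R_\mu(\A(S_n))\to0$ almost surely for every realizable $\mu$.
\item Some learning rule has, for every realizable $\mu$, a sample size $n$ with $\PP\bigl(R_\mu(\A(S_n))<\infty\bigr)>0$.
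\item In every gap tree, the set of shadowed branches has $\lambda$-measure zero.
\item $\HH$ has no shadowed tree.
\end{enumerate}
The four statements are also equivalent when ``realizable'' is replaced by ``strictly realizable'' and ``shadowed'' by ``realized'' throughout.
\end{theorem}

\begin{proof}
In both versions, $(1)\Rightarrow(2)$ and $(3)\Rightarrow(4)$ are immediate. Theorem~\ref{thm:lower} gives $(2)\Rightarrow(3)$, and Theorem~\ref{thm:upper} gives $(4)\Rightarrow(1)$.
\end{proof}

In particular, learnability does not depend on $p$, and consistency in probability is achievable exactly when almost-sure consistency is. Absence of a coin-realizable tree lies between the strict versions of (3) and (4), so it characterizes strict learnability. Both classes of Section~\ref{sec:counter} are therefore strictly learnable without being learnable.

\begin{remark}[the compact case]\label{rem:compact}
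Suppose that $\Theta$ is compact and that $h_\theta(x)$ is continuous in $\theta$. If $(h_{\theta_j})_j$ satisfies (a) on a branch, then any limit point of $(\theta_j)_j$ realizes that branch. Condition (a) holds for some sequence whenever all finite prefixes of the branch are realized. So shadowed trees, realized trees and trees with all finite paths realized coincide. For $p=1$, the equivalence $(1)\Leftrightarrow(4)$ becomes Theorem~4.5 of \citet{THK}.
\end{remark}

Under strict realizability we get more than consistency. Define the \emph{truncated} metric and risk by
\[
\bar\ell:=\min\{1,\ell\},\qquad \bar R_\mu(f):=\E\,\bar\ell(f(X),Y)^p .
\]
Following \citet{Han} and \citet{Bla}, say that a process $(X_t)$ has \emph{sublinear measurable visits} (SMV) if, for each countable Borel partition of $\X$, the points $X_1,\dots,X_T$ almost surely meet $o(T)$ cells.

\begin{theorem}[Transfer from bounded losses]\label{thm:transfer}
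In the setting of Theorem~\ref{thm:main}, each of the following holds if and only if $\HH$ has no realized tree.
\begin{enumerate}
\item[(i)] For every learning rule $\B$ there is a learning rule $\A$ such that, for every strictly realizable $\mu$, almost surely there is $C<\infty$ with
\[
R_\mu(\A(S_n))\le C\,\bar R_\mu(\B(S_n))\qquad\text{for all large }n .
\]
\item[(ii)] There is a learning rule $\A$ such that, for every SMV process $(X_t)$ and every $h\in\HH$, with $Y_t=h(X_t)$,
\[
\frac1T\sum_{t=1}^T\ell\bigl(\A(S_{t-1})(X_t),Y_t\bigr)^p\to0\qquad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:transfer}.

\section{Lower bound: shadowed branches rule out consistency}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that the shadowed branches of some gap tree have positive $\lambda$-measure. Let $\A$ be any map from finite samples to predictors, measurable or not. Then there is a purely atomic realizable $\mu$ such that
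\[
R_\mu(\A(S))=\infty\qquad\text{for every finite sequence $S$ of atoms of }\mu .
\]
If the realized branches have positive measure, $\mu$ can be taken strictly realizable.
\end{theorem}

We first isolate the coin-tossing argument of \citet{THK}.

\begin{lemma}[Guessing fails infinitely often]\label{lem:guess}
Fix a gap tree, depths $k_1<k_2<\cdots$, and a countable set $\mathcal F$ of predictors. For $\lambda$-almost every $b$, each $f\in\mathcal F$ satisfies
\[
\ell\bigl(f(x_{k_m}(b)),y_{k_m}(b)\bigr)\ge\tfrac12\Delta_{k_m}(b)\qquad\text{for infinitely many }m .
\]
\end{lemma}

\begin{proof}
Fix $f$, and let $E_m$ be the event that the inequality holds at $m$. This event depends only on the first $k_m$ bits. By the triangle inequality, its conditional probability given the first $k_m-1$ bits is at least $1/2$. Hence any $r$ consecutive events $E_m$ all fail with probability at most $2^{-r}$, and almost surely infinitely many occur. Intersect over $f\in\mathcal F$.
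\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N$ be the set of shadowed branches. By (F2), choose shadowing hypotheses $(h^b_j)_j$ whose parameters depend $\lambda$-measurably on $b\in N$.

\paragraph{Choice of depths.}
For all $k$ large enough that $\gamma_k>0$, put
\[
r_k(b):=\frac{\sup_j\ell\bigl(h_j^b(x_k(b)),y_k(b)\bigr)}{\Delta_k(b)} .
\]
These functions are measurable on $N$. They are finite by (a), and by (b) they tend to zero pointwise, hence in measure. We can thus choose depths $k_1<k_2<\cdots$, independent of $b$, with
\[
\gamma_{k_m}\ge2^m,\qquad \lambda\{b\in N:r_{k_m}(b)>2^{-m}\}\le2^{-m}.
\]
The Borel--Cantelli lemma gives
\begin{equation}\label{eq:envelope}
\sum_m r_{k_m}(b)^p<\infty\qquad\text{for almost every }b\in N .
\end{equation}

\paragraph{Distribution construction.}
Let $\mu_b$ place mass $c_b\,\Delta_{k_m}(b)^{-p}$ on $(x_{k_m}(b),y_{k_m}(b))$ for each $m$, adding the masses of repeated points. The normalizing constant $c_b$ is positive and finite, because $\Delta_{k_m}(b)\ge2^m$. For every predictor $f$,
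\begin{equation}\label{eq:riskb}
R_{\mu_b}(f)=c_b\sum_m\left(\frac{\ell\bigl(f(x_{k_m}(b)),y_{k_m}(b)\bigr)}{\Delta_{k_m}(b)}\right)^p .
\end{equation}
For $f=h_j^b$, the $m$th term of the sum is at most $r_{k_m}(b)^p$ and tends to zero as $j\to\infty$. By \eqref{eq:envelope} and dominated convergence, $\mu_b$ is realizable for almost every $b\in N$. It is strictly realizable whenever $b$ is realized.

\paragraph{Divergence of the risk.}
The tree contains countably many labeled examples. Let $\mathcal F$ be the countable set of outputs of $\A$ on finite sequences of them. By Lemma~\ref{lem:guess}, for almost every $b$ and every $f\in\mathcal F$, infinitely many terms of the sum in \eqref{eq:riskb} are at least $2^{-p}$. Since $\lambda(N)>0$, we can choose such a $b$ with $\mu_b$ realizable. If the realized branches have positive measure, we choose $b$ among them.
\end{proof}

\section{Upper bound: absence of a shadowed tree gives strong consistency}\label{sec:upper}

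We prove both versions of $(4)\Rightarrow(1)$ together. In the \emph{general case} we assume that $\HH$ has no shadowed tree and that $\mu$ is realizable. In the \emph{strict case} we assume that $\HH$ has no realized tree and that $\mu$ is strictly realizable. Fix a default label $y^\circ\in\Y$.

\paragraph{Proof roadmap.}
There are four steps.
(1)~We express realizability as a condition on individual weighted examples (Section~\ref{sec:cert}).
(2)~We rank finite states by countable ordinals, and obtain a countable family of candidate predictors (Sections~\ref{sec:states}--\ref{sec:cand}).
(3)~We select a candidate of finite risk, which we call the \emph{anchor} (Section~\ref{sec:stab}).
(4)~We clip a bounded-loss learner around the anchor (Sections~\ref{sec:rule}--\ref{sec:cons}).

\subsection{Weighted examples and certificates}\label{sec:cert}

Let $\Z:=\X\times\Y\times\N$ be the space of \emph{weighted examples} $z=(x,y,w)$. We define a Polish space $\Xi$ of \emph{certificates} and a nonempty Borel set $G\subseteq\Xi\times\Z$.
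\begin{itemize}
\item In the general case, $\Xi:=\Theta^\N$, and $((\theta_j)_j,(x,y,w))\in G$ means that $\ell(h_{\theta_j}(x),y)\le2^{-j}w$ for all $j$.
\item In the strict case, $\Xi:=\Theta$, and $(\theta,(x,y,w))\in G$ means that $h_\theta(x)=y$ and $w=1$.
\end{itemize}
A sequence $(z_t)_{t\ge1}$ is \emph{certified} if a single $\xi\in\Xi$ has $(\xi,z_t)\in G$ for all $t$.

\begin{lemma}[Integrable weights]\label{lem:weights}
There is a Borel map $W:\X\times\Y\to\N$, depending on $\mu$, such that $\E\,W(X,Y)^p<\infty$ and the sequence $\bigl((X_t,Y_t,W(X_t,Y_t))\bigr)_{t\ge1}$ is almost surely certified.
\end{lemma}

\begin{proof}
In the strict case take $W\equiv1$. In the general case choose $\theta_j$ with $R_\mu(h_{\theta_j})^{1/p}\le4^{-j}$, and put
\[
V(x,y):=\sum_{j\ge1}2^j\ell(h_{\theta_j}(x),y).
\]
Minkowski's inequality gives $\|V\|_{L^p(\mu)}\le1$. Let $W:=\lfloor V\rfloor+1$ where $V$ is finite, and $W:=1$ on the remaining null set. Then $(\theta_j)_j$ is almost surely a certificate.
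\end{proof}

The learning rule will not have access to $W$.

\subsection{States and their ranks}\label{sec:states}

By (F1), fix a continuous surjection $\pi=(\pi_\Xi,\pi_\Z):\N^\N\to G$.

\begin{definition}[states and splits]\label{def:state}
A \emph{state of length} $k\ge0$ is a tuple $s=(z_1,\dots,z_k;Q)$ with $z_t\in\Z$ and $Q\in\N^{k\times k}$. It is \emph{valid} if there are $a_1,\dots,a_k\in\N^\N$ such that
\begin{itemize}
\item row $t$ of $Q$ consists of the first $k$ entries of $a_t$, for each $t\le k$;
\item $\pi_\Z(a_t)=z_t$ for each $t\le k$, and $\pi_\Xi(a_1)=\cdots=\pi_\Xi(a_k)$.
\end{itemize}
A \emph{child} of $s$ is a state $(z_1,\dots,z_k,z_{k+1};Q')$ in which $Q$ is the upper-left $k\times k$ block of $Q'$. We say that this child \emph{ends in} $z_{k+1}$. A \emph{split} of $s$ is a pair of children ending in $(x,y_0,w_0)$ and $(x,y_1,w_1)$, with the same instance $x$, such that
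\begin{equation}\label{eq:split}
\ell(y_0,y_1)\ge(k+1)(w_0+w_1).
\end{equation}
\end{definition}

The states form a Polish space, the disjoint union of the spaces $\Z^k\times\N^{k\times k}$. The child and split relations are closed. The set of valid states is the projection of a closed set, hence analytic, and it contains the empty state $\varnothing$. The matrices are there to make the next lemma true. It takes the place of compactness.

\begin{lemma}[Chains are certified]\label{lem:chain}
Let $s_0=\varnothing,s_1,s_2,\dots$ be valid states, where $s_k$ is a child of $s_{k-1}$ ending in $z_k$. Then $(z_k)_{k\ge1}$ is certified.
\end{lemma}

\begin{proof}
The matrices of the $s_k$ are the upper-left blocks of one infinite matrix. Let $a_t\in\N^\N$ be its $t$th row, and let $a^k_1,\dots,a^k_k$ witness the validity of $s_k$. For $k\ge t$, the sequences $a_t^k$ and $a_t$ agree in their first $k$ entries, so $a_t^k\to a_t$ as $k\to\infty$. By continuity, the identities $\pi_\Z(a_t^k)=z_t$ and $\pi_\Xi(a_t^k)=\pi_\Xi(a_1^k)$ pass to the limit. Thus $(\pi_\Xi(a_1),z_t)=\pi(a_t)\in G$ for every $t$.
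\end{proof}

Define decreasing sets of states $D_\alpha$, for countable ordinals $\alpha$, as follows. Let $D_0$ be the set of valid states, take intersections at limit ordinals, and put
\[
D_{\alpha+1}:=\{s\in D_\alpha:\ s\text{ has a split with both members in }D_\alpha\}.
\]
By (F1) and induction, every $D_\alpha$ is analytic.

\begin{lemma}[Countable rank]\label{lem:rank}
There is a countable ordinal $\kappa$ with $\varnothing\notin D_\kappa$.
\end{lemma}

\begin{proof}
A \emph{scheme of depth} $d\ge0$ is a family $T=(s_u)_{|u|\le d}$ of valid states, indexed by binary strings, in which $s_\varnothing=\varnothing$ and $(s_{u0},s_{u1})$ is a split of $s_u$ whenever $|u|<d$. Write $T'\prec T$ if $T$ and $T'$ are schemes and $T'$ extends $T$ by one level. By (F1), this is an analytic relation on the Polish space of all finite families $(s_u)_{|u|\le d}$ of states.

Suppose that $\prec$ had an infinite descending chain. Its union assigns a valid state $s_u$ to every string $u$. Let $s_{ui}$ end in $(x_u,y_{ui},w_{ui})$ for $i\in\{0,1\}$. By \eqref{eq:split}, these instances and labels form a gap tree with $\gamma_k\ge2k$. By Lemma~\ref{lem:chain}, the weighted examples along each branch $b$ are certified. In the strict case, this says that $b$ is realized. In the general case, a certificate $(\theta_j)_j$ for $b$ satisfies
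\[
\ell\bigl(h_{\theta_j}(x_k(b)),y_k(b)\bigr)\le2^{-j}w_{b_1\cdots b_k}\le2^{-j}\,\frac{\Delta_k(b)}{k}\qquad\text{for all }j,k,
\]
so $b$ is shadowed. Either way we contradict the assumption on $\HH$. Hence (F3) applies to $\prec$.

We claim that $\rk(T)\ge\alpha$ whenever all leaves of a scheme $T$ lie in $D_\alpha$. We use induction on $\alpha$, in which the zero and limit cases are immediate. If all leaves lie in $D_{\alpha+1}$, split each of them into two states of $D_\alpha$. This gives $T'\prec T$ with $\rk(T')\ge\alpha$, so $\rk(T)\ge\alpha+1$, proving the claim. Apply the claim to the scheme $T_0$ of depth zero. It shows that $\varnothing\notin D_\kappa$ for the countable ordinal $\kappa:=\rk(T_0)+1$.
\end{proof}

\subsection{A countable family of candidates}\label{sec:cand}

For $\alpha<\kappa$ and $w\in\N$, the set
\[
A_{\alpha,w}:=\{((s,x),y):\ s\text{ has a child in $D_\alpha$ ending in }(x,y,w)\}
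\]
is analytic. By (F2) it has a universally measurable selector $\sigma_{\alpha,w}(s,x)$, defined on an analytic set. Let $F_\alpha(s,x):=\sigma_{\alpha,w}(s,x)$ for the \emph{least} $w$ at which this is defined. If there is no such $w$, let $F_\alpha(s,x):=y^\circ$. Each $F_\alpha$ is universally measurable.

Choosing the least weight gives a single prediction that is accurate relative to every possible weight.

\begin{lemma}[Error relative to the weight]\label{lem:center}
Let $s\in D_\alpha\setminus D_{\alpha+1}$ have length $k$. If $s$ has a child in $D_\alpha$ ending in $(x,y,w)$, then
\[
\ell(F_\alpha(s,x),y)\le2(k+1)w .
\]
\end{lemma}

\begin{proof}
By construction, $s$ has a child in $D_\alpha$ ending in $(x,F_\alpha(s,x),w')$ for some $w'\le w$. Since $s\in D_\alpha\setminus D_{\alpha+1}$, the two children do not form a split. Hence $\ell(F_\alpha(s,x),y)<(k+1)(w'+w)\le2(k+1)w$.
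\end{proof}

\begin{lemma}[Candidates]\label{lem:cand}
There are integers $n_i\ge0$ and universally measurable maps
\[
g_i:(\X\times\Y)^{n_i}\times\X\to\Y\qquad(i\in\N),
\]
not depending on $\mu$, with the following property. For every certified sequence $((x_t,y_t,w_t))_{t\ge1}$ there are $i\in\N$ and $C<\infty$ such that
\[
\ell\bigl(g_i(S_{n_i},x_t),y_t\bigr)\le Cw_t\qquad\text{for all }t\ge1,
\]
where $S_n:=((x_t,y_t))_{t\le n}$.
\end{lemma}

\begin{proof}
An index $i$ specifies an ordinal $\alpha<\kappa$, a length $k\ge0$, positions $t_1,\dots,t_k\in\N$, weights $v_1,\dots,v_k\in\N$, and a matrix $Q\in\N^{k\times k}$. There are countably many such choices. Put $n_i:=\max\{0,t_1,\dots,t_k\}$ and
\[
g_i(S_{n_i},x):=F_\alpha\Bigl(\bigl((x_{t_1},y_{t_1},v_1),\dots,(x_{t_k},y_{t_k},v_k);Q\bigr),\,x\Bigr).
\]

Now let $z_t=(x_t,y_t,w_t)$ be a sequence certified by $\xi$. For each $t$ fix $a_t\in\N^\N$ with $\pi(a_t)=(\xi,z_t)$. For a finite tuple $\tau=(t_1,\dots,t_k)$ of positions, with repetitions allowed, let
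\[
s(\tau):=(z_{t_1},\dots,z_{t_k};Q_\tau),
\]
where row $r$ of $Q_\tau$ consists of the first $k$ entries of $a_{t_r}$. Every $s(\tau)$ is valid. For every $t$, the state $s(\tau,t)$ is a child of $s(\tau)$ ending in $z_t$.

Let $\beta$ be the least ordinal for which some $s(\tau)$ lies outside $D_\beta$. The empty tuple and Lemma~\ref{lem:rank} show that $\beta$ exists and $\beta\le\kappa$. It is nonzero because the states $s(\tau)$ are valid. It is not a limit, because $D_\beta$ would then be the intersection of the earlier sets. So $\beta=\alpha+1$ with $\alpha<\kappa$.

Fix $\tau$, of length $k$, with $s(\tau)\notin D_{\alpha+1}$. By minimality of $\beta$, the state $s(\tau)$ and all the states $s(\tau,t)$ lie in $D_\alpha$. Lemma~\ref{lem:center} gives
\[
\ell\bigl(F_\alpha(s(\tau),x_t),y_t\bigr)\le2(k+1)w_t\qquad\text{for all }t .
\]
Take the index $i$ that specifies $\alpha$, $\tau$, the weights $w_{t_1},\dots,w_{t_k}$, and $Q_\tau$.
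\end{proof}

\subsection{Stabilization on an anchor of finite risk}\label{sec:stab}

Write $L_{i,t}:=\ell(g_i(S_{n_i},X_t),Y_t)$, and fix an enumeration of the pairs $(i,M)\in\N^2$. Call a pair \emph{alive at time} $n$ if
\begin{equation}\label{eq:alive}
\sum_{t=n_i+1}^mL_{i,t}^p\le Mm\qquad\text{for all $m$ with }n_i<m\le n .
\end{equation}
This condition depends only on $S_n$. Some pair is always alive, since $M$ can be large, and a pair that has died stays dead. Let $(i_n,M_n)$ be the first pair alive at time $n$. Define
\[
\widehat g_n:=g_{i_n}(S_{n_{i_n}},\cdot)\quad\text{if }n_{i_n}\le n,
\qquad \widehat g_n\equiv y^\circ\quad\text{otherwise.}
\]

\begin{lemma}[Stabilization]\label{lem:stab}
Almost surely there is a predictor $g^\star$ with $R_\mu(g^\star)<\infty$ such that $\widehat g_n=g^\star$ for all large $n$.
\end{lemma}

\begin{proof}
Let $W_t:=W(X_t,Y_t)$, with $W$ as in Lemma~\ref{lem:weights}. By that lemma and Lemma~\ref{lem:cand}, almost surely there are $i$ and $C$ with $L_{i,t}\le CW_t$ for all $t$. By the strong law of large numbers, $\sup_m m^{-1}\sum_{t\le m}W_t^p<\infty$ almost surely. So almost surely some pair never dies. Let $(i^\star,M^\star)$ be the first such pair. Its finitely many predecessors all die, and therefore $\widehat g_n$ eventually equals $g^\star:=g_{i^\star}(S_{n_{i^\star}},\cdot)$.

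Now fix any $i$ and condition on $S_{n_i}$. The variables $L_{i,t}^p$ with $t>n_i$ are then i.i.d.\ and nonnegative. The strong law, which also holds for infinite means, gives
\[
\frac1m\sum_{t=n_i+1}^mL_{i,t}^p\longrightarrow R_\mu\bigl(g_i(S_{n_i},\cdot)\bigr)\in[0,\infty]\qquad\text{almost surely.}
\]
As there are countably many indices, this holds almost surely for all $i$ at once, and in particular for the random index $i^\star$. By \eqref{eq:alive}, $R_\mu(g^\star)\le M^\star$.
\end{proof}

\subsection{The learning rule}\label{sec:rule}

Fix a countable algebra that generates the Borel sets of $\X$, and a countable dense subset of $\Y$. Let $\varphi_1,\varphi_2,\dots$ list the functions that take finitely many values, all in the dense set, and whose level sets belong to the algebra. For predictors $\psi,g$ and $K>0$, define
\[
\clip_K(\psi,g)(x):=
\begin{cases}
\psi(x)&\text{if }\ell(\psi(x),g(x))\le K+1,\\
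g(x)&\text{otherwise.}
\end{cases}
\]

\paragraph{Input.}
A sample $S_n$ with $n\ge1$.

\paragraph{Step 1: select the anchor.}
Compute $\widehat g_n$ as in Section~\ref{sec:stab}.

\paragraph{Step 2: minimize the truncated loss.}
Let $\psi_n$ be the first minimizer, among $\varphi_1,\dots,\varphi_n$, of
\[
\bar R_n(\varphi):=\frac1n\sum_{t\le n}\bar\ell(\varphi(X_t),Y_t)^p .
\]
Put $\varepsilon_n:=\bar R_n(\psi_n)+n^{-1/4}$ and $K_n:=\varepsilon_n^{-1/(2p)}$.

\paragraph{Output predictor.}
Return $\widehat f_n:=\clip_{K_n}(\psi_n,\widehat g_n)$.

\medskip
The rule chooses among countably many universally measurable maps by universally measurable tests. It is therefore universally measurable.

\subsection{Strong universal Bayes-consistency}\label{sec:cons}

The first lemma is the standard analysis of empirical risk minimization over a growing finite family.

\begin{lemma}[Truncated risk]\label{lem:trunc}
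Almost surely, $\varepsilon_n\to0$, and $\bar R_\mu(\psi_n)\le\varepsilon_n$ for all large $n$.
\end{lemma}

\begin{proof}
Let $h\in\HH$ and $\delta>0$. By separability, some Borel function with finitely many values in the dense set is within $\delta$ of $h$ outside a set of probability $\delta$. Approximating its level sets by members of the algebra gives a $\varphi_r$ with $\PP\bigl(\ell(\varphi_r(X),h(X))>\delta\bigr)\le2\delta$. Since $\bar\ell^p\le\bar\ell$, the triangle inequality and Jensen's inequality give $\bar R_\mu(\varphi_r)\le3\delta+R_\mu(h)^{1/p}$. Realizability now implies $\inf_r\bar R_\mu(\varphi_r)=0$.

By Hoeffding's inequality and a union bound,
\[
\PP\Bigl(\max_{r\le n}\bigl|\bar R_n(\varphi_r)-\bar R_\mu(\varphi_r)\bigr|>n^{-1/4}\Bigr)\le2n\,e^{-2\sqrt n}.
\]
These bounds are summable. Hence, almost surely, for all large $n$,
\[
\bar R_\mu(\psi_n)\le\varepsilon_n\le\min_{r\le n}\bar R_\mu(\varphi_r)+2n^{-1/4},
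\]
and the right side tends to zero.
\end{proof}

\begin{lemma}[Clipping]\label{lem:clip}
Let $f=\clip_K(\psi,g)$, let $(x,y)\in\X\times\Y$, and put $d:=\ell(g(x),y)$. Then
\[
\ell(f(x),y)\le
\begin{cases}
(2K+1)\,\bar\ell(\psi(x),y)&\text{if }d\le K,\\
2d+1&\text{if }d>K.
\end{cases}
\]
\end{lemma}

\begin{proof}
We always have $\ell(f(x),g(x))\le K+1$, and so $\ell(f(x),y)\le K+1+d$. This proves the claim when $d>K$, and also when $d\le K$ and $\ell(\psi(x),y)\ge1$. In the remaining case $\ell(\psi(x),g(x))\le1+K$. Then $f(x)=\psi(x)$ and $\ell(f(x),y)=\bar\ell(\psi(x),y)$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\X$ and $\Y$ be Polish and let $\HH$ be measurable. If $\HH$ has no shadowed tree, the rule of Section~\ref{sec:rule} satisfies
\[
R_\mu(\widehat f_n)\to0\qquad\text{almost surely}
\]
for every realizable $\mu$. If $\HH$ has no realized tree, the strict version of the rule does so for every strictly realizable $\mu$.
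\end{theorem}

\begin{proof}
Fix a sample path on which the conclusions of Lemmas~\ref{lem:stab} and~\ref{lem:trunc} hold. For an independent $(X,Y)\sim\mu$ let $U:=\ell(g^\star(X),Y)$, so that $\E\,U^p<\infty$. For all large $n$, Lemma~\ref{lem:clip} gives
\[
R_\mu(\widehat f_n)\le(2K_n+1)^p\,\varepsilon_n+\E\bigl[(2U+1)^p\,\mathbf 1\{U>K_n\}\bigr].
\]
The first term equals $\bigl(2\varepsilon_n^{1/(2p)}+\varepsilon_n^{1/p}\bigr)^p$, which tends to zero. The second tends to zero by dominated convergence, since $K_n\to\infty$.
\end{proof}

\section*{Impact Statement}
The results of this paper are mathematical and concern the existence of consistent learning rules. They involve no data or deployed system.

\appendix
\section{Supplementary material}

\subsection{Examples and a criterion for countable label spaces}\label{app:examples}

\paragraph{Example 1: polynomials in one variable are learnable.}
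Let $\HH$ consist of all polynomials on $\R$, with $\Y=\R$. We check condition (2) of Theorem~\ref{thm:main}. Consider the rule that outputs the Lagrange interpolant when the sample has at least two points and its instances are distinct, and outputs $0$ otherwise. Let $\mu$ be realizable, and choose polynomials $h_j$ whose risks are finite and tend to zero.

If all moments of $X$ are finite, then $h_1(X)\in L^p(\mu)$, and hence $Y\in L^p(\mu)$. The rule has finite risk at $n=1$.

Otherwise, the polynomials $q$ with $q(X)\in L^p(\mu)$ have bounded degree. They form a finite-dimensional, hence closed, subspace of $L^p(\mu)$. This subspace contains every $h_j(X)-h_1(X)$, and so it contains their limit $Y-h_1(X)$. Thus $Y=h(X)$ almost surely for a polynomial $h$. Since $X$ has infinite support, a sample of any size has distinct instances with positive probability. For large $n$, the rule returns $h$ on that event.

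So polynomials are learnable in one variable and, by Section~\ref{sec:counter}, not in two. The example also shows that (b) is needed in Definition~\ref{def:shadow}. Consider the tree that has instance $k$ and labels $0,2^k$ at depth $k$. By interpolation, all its finite paths are realized by polynomials, and all its branches satisfy (a).

\paragraph{Example 2: condition (a) is needed.}
Consider the subclass $\{h_{b,1}:b\in\{0,1\}^\N\}$ of \eqref{eq:tagged}. It has a compact, continuous parameterization and no realized tree, so it is learnable by Remark~\ref{rem:compact}. However, each branch $b$ of the tree in Example~1 stays within distance $1$ of $h_{b,1}$, and hence satisfies (b).

\medskip
The examples of Section~\ref{sec:counter} use the fact that a real label can carry infinitely many bits. With countably many labels, the two notions of learnability agree.

\begin{corollary}[Countable label spaces]\label{cor:countable}
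In the setting of Theorem~\ref{thm:main}, suppose that $\Y$ is countable. The following are equivalent.
\begin{enumerate}
\item $\HH$ is learnable.
\item $\HH$ is strictly learnable.
\item For each nonempty countable $\X'\subseteq\X$ there is a countable set $\mathcal F$ of predictors such that every $h\in\HH$ has $\sup_{x\in\X'}\ell(f(x),h(x))<\infty$ for some $f\in\mathcal F$.
\end{enumerate}
\end{corollary}

\begin{proof}
$(1)\Rightarrow(2)$ is immediate.

$(2)\Rightarrow(3)$: By Theorem~\ref{thm:main}, there is no realized tree. List $\X'$ as $(x_t)_{t\ge1}$, with repetitions if needed. For each $h\in\HH$, apply the strict case of Lemma~\ref{lem:cand} to the sequence $((x_t,h(x_t),1))_t$. This shows that the countable set $\mathcal F:=\{g_i(S,\cdot):i\in\N,\ S\in(\X'\times\Y)^{n_i}\}$ works.

$(3)\Rightarrow(1)$: Suppose there is a shadowed tree. Let $\X'$ be its set of instances and let $\mathcal F$ be as in (3). By Lemma~\ref{lem:guess}, there is a branch $b$ on which each $f\in\mathcal F$ errs by at least $\Delta_k(b)/2$ for infinitely many $k$. The first hypothesis shadowing $b$ errs by $o(\Delta_k(b))$. Since $\Delta_k(b)\to\infty$, its distance from each $f\in\mathcal F$ is unbounded on $\X'$, a contradiction.
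\end{proof}

\subsection{On the measurability assumption}\label{app:meas}

Without measurability, the implication $(4)\Rightarrow(2)$ of Theorem~\ref{thm:main} fails in both versions. Let $\X$ be the discrete space of finite binary strings, and let $\Y=\N\cup\{0\}$ with the usual distance. Let $B\subseteq\{0,1\}^\N$ be uncountable and contain no copy of the Cantor space; a Bernstein set will do. Let $\HH:=\{h_a:a\in B\}$, where $h_a(x):=|x|$ if $x$ is a prefix of $a$, and $h_a(x):=0$ otherwise.

\paragraph{The class is not strictly learnable.}
There are countably many samples, so a rule has countably many outputs $f_1,f_2,\dots$. Distinct hypotheses are at unbounded distance from each other, so each $f_i$ is at bounded distance from at most one of them. Choose $a\in B$ with $h_a$ at unbounded distance from every $f_i$. For $i,m\in\N$ choose $x_{i,m}$ with $|f_i(x_{i,m})-h_a(x_{i,m})|\ge2^{i+m}$, and place mass $2^{-i-m}$ on $(x_{i,m},h_a(x_{i,m}))$. The resulting distribution is strictly realizable, and every $f_i$ has infinite risk.

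\paragraph{The class has no shadowed tree.}
Suppose it has one. By (a) and discreteness, each label at a node with instance $x$ is $0$ or $|x|$. At a node with positive gap, the gap is therefore $|x|$, and each hypothesis errs on each edge by zero or by the full gap. By (b), all the hypotheses shadowing a branch are exact beyond a common depth. By (a), one of them is also exact up to that depth. So every branch is realized.

Fix a node $u$ such that all gaps from $u$ on are positive. Let $P$ be the set of branches through $u$ that take the nonzero label at every even depth $k>|u|$. This set is a copy of the Cantor space. If $h_a$ realizes $b\in P$, then for these $k$ the strings $x_k(b)$ are prefixes of $a$ of length at least $\gamma_k$. Hence $a=a(b)$ is unique and depends continuously on $b$. The map $b\mapsto a(b)$ is injective, because distinct branches of $P$ separate at a node with positive gap. Its image is a copy of the Cantor space inside $B$, a contradiction.

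\paragraph{How far the assumption can be relaxed.}
By (F1), Theorem~\ref{thm:main} covers Borel evaluation maps whose parameter ranges over an analytic set. In G\"odel's constructible universe, the set $B$ above can be chosen coanalytic \citep[Chapter~25]{Jech}. So, if ZFC is consistent, it does not prove the extension of the theorem to coanalytic parameter sets.

\subsection{On the mode of convergence}\label{app:mode}

Convergence of the \emph{expected} risk cannot be added to the list in Theorem~\ref{thm:main}. Let $\X=\Y=\N\cup\{0\}$, and let $\HH$ consist of the zero function and the identity. This class is learnable by Corollary~\ref{cor:countable}. Let $X$ have an atom at $0$ and infinite mean. For each $n$, the sample consisting of $n$ copies of $(0,0)$ has positive probability under both targets. No predictor has finite risk for both targets. Hence, for any rule, one of the two targets gives infinite expected risk for infinitely many $n$.

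\subsection{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

\begin{proof}
Suppose first that $\HH$ has no realized tree. We use the candidates of Lemma~\ref{lem:cand} in the strict case, and replace the test \eqref{eq:alive} by
\[
L_{i,t}\le M\qquad\text{for all $t$ with }n_i<t\le n .
\]
Define $(i_n,M_n)$ and $\widehat g_n$ from this test as in Section~\ref{sec:stab}. Any sequence labeled by a hypothesis is certified with unit weights. By Lemma~\ref{lem:cand}, some pair never dies along it. So $(\widehat g_n,M_n)$ is eventually a constant $(g^\star,M^\star)$, and
\begin{equation}\label{eq:pathwise}
\ell(g^\star(X_t),Y_t)\le M^\star\qquad\text{for all large }t .
\end{equation}
Given a rule $\B$, define $\A(S_n):=\clip_{M_n}(\B(S_n),\widehat g_n)$.

\paragraph{Statement (i).}
Let the data be i.i.d.\ from a strictly realizable $\mu$. Fix $(i,M)$ and condition on $S_{n_i}$. If the set $\{(x,y):\ell(g_i(S_{n_i},x),y)>M\}$ has positive $\mu$-measure, then the pair dies almost surely. There are countably many pairs. Hence, almost surely, $\ell(g^\star(x),y)\le M^\star$ for $\mu$-almost every $(x,y)$. Lemma~\ref{lem:clip} now gives (i) with $C=(2M^\star+1)^p$.

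\paragraph{Statement (ii).}
\citet[Section~3]{Bla} proves the following for separable metric instance spaces and bounded separable metric label spaces: the rule 2C1NN has average online loss tending to zero almost surely, for every measurable target and every SMV process. Let $\B$ be this rule for $(\Y,\bar\ell)$. By \eqref{eq:pathwise} and Lemma~\ref{lem:clip}, for all large $t$,
\[
\ell\bigl(\A(S_{t-1})(X_t),Y_t\bigr)^p\le(2M^\star+1)^p\,\bar\ell\bigl(\B(S_{t-1})(X_t),Y_t\bigr).
\]
The finitely many earlier losses are finite, so (ii) follows.

\paragraph{The converse.}
Suppose now that $\HH$ has a realized tree. Since $\bar R_\mu\le1$, Theorem~\ref{thm:lower} rules out (i).

For (ii), fix a rule $\A$ and depths $k_1<k_2<\cdots$ with $\gamma_{k_m}\ge2m^2$. We construct a branch $b$ and a deterministic data sequence together. At time $m^2$, extend the part of $b$ built so far by zeros to length $k_m-1$, and present $x_{k_m}(b)$. Choose $b_{k_m}$ so that $y_{k_m}(b)$ is at distance at least $m^2$ from the prediction of $\A$. Repeat this labeled example up to time $(m+1)^2-1$.

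The whole sequence is labeled by a hypothesis realizing $b$. It has at most $\sqrt T$ distinct instances up to time $T$, so it is an SMV process. At each time $T=m^2$ the average loss is at least $1$. Hence (ii) fails.
\end{proof}

\end{document}
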